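# Short Proofs of the Oracle Theorems for the Spline-Lasso and Spline-MCP

Claude

*Autonomous unpublished manuscript*

Guo, Hu, Jing, and Zhang introduced the spline-lasso and the spline-MCP for sparse regression with ordered features. They stated three main theorems: oracle inequalities for the first estimator, and the oracle property of the second in a convex and a nonconvex case. In this article, we prove all three by summing a scalar inequality over the coordinates of the optimality condition. For the spline-lasso, this gives one inequality that contains the three published bounds, with smaller constants. For the nonconvex spline-MCP, a one-paragraph count replaces the external selection theorem on which the published proof rests. The proofs are self-contained. A few printed hypotheses have to be made explicit or corrected, and examples show that the statements are false otherwise.

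KEY WORDS: False positives; Oracle inequality; Sparse Riesz condition; Spline-lasso; Spline-MCP.

## 1. INTRODUCTION

Let a response $Y\in\mathbb R^n$ follow the linear model

$$Y=X\beta+\varepsilon,$$

where the design $X$ is deterministic and its columns $X_1,\dots,X_p$ are ordered and standardized, with $\|X_j\|_2^2=n$. Let $L$ be the second-difference matrix, $(Lb)_j=b_j-2b_{j+1}+b_{j+2}$. To estimate a sparse, smoothly varying $\beta$, Guo et al. (2016) proposed the spline-lasso

$$\hat\beta^{\rm spline}\in\arg\min_b\Big\{\frac1n\|Y-Xb\|_2^2+\lambda_1\|b\|_1+\lambda_2\|Lb\|_2^2\Big\},\tag{1}$$

with $\lambda_1>0$ and $\lambda_2\ge0$. Their spline-MCP uses the minimax concave penalty of Zhang (2010), with parameter $\gamma>0$. It is based on the criterion

$$M(b;\lambda)=\frac1{2n}\|Y-Xb\|_2^2+\sum_{j=1}^p\int_0^{|b_j|}(\lambda-x/\gamma)_+\,dx+\frac{\lambda_2}2\|Lb\|_2^2$$

at the level $\lambda=\lambda_1$.

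Theorem 1 of Guo et al. bounds the prediction, estimation, and smoothness errors of (1). Their Theorems 2 and 3 say that the spline-MCP equals an oracle estimator with high probability. Two features of the existing proofs leave room for simplification.

1. Theorem 1, which specializes Theorem 1 of Hebiri and van de Geer (2011), is proved through a lasso problem with augmented data. Two lemmas give a quadratic inequality for the augmented prediction error. Its solution is then substituted back to obtain the $\ell_1$ bound.

2. Theorems 2 and 3 follow Huang et al. (2011) and use another artificial dataset. Theorem 3 also needs an event that controls projections of the noise on all submodels of a given size. The hard step, that the solution path stays sparse, is imported from the selection theory of Zhang (2010, Theorems 5 and 6).

In this article, we work directly with the optimality conditions and use neither artificial data nor projections. The saving is moderate for Theorem 1, whose proof was already elementary: it becomes one scalar inequality and one summation. The saving is largest for Theorem 3. There a sum over coordinates is nonpositive, each false positive adds at least a fixed amount to it, and each true variable subtracts at most a fixed amount. This bounds the number of false positives.

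Several ingredients come from earlier work. Multiplying the optimality condition by the error is a standard device for the lasso; see Ye and Zhang (2010) and Koltchinskii, Lounici, and Tsybakov (2011). Uniqueness of sparse critical points, and the propagation of a sparsity bound along a continuous path, are the strategy of Zhang (2010), which builds on Zhang and Huang (2008). The matrix inequality behind our count is the quadratic case of the classical co-coercivity inequality (Nesterov 2004, Theorem 2.1.12). Its coordinatewise use to count false positives is, to our knowledge, new.

The closest later results concern other estimators or other assumptions. Bellec and Zhang (2022, sec. 7.1 of the arXiv version) bound the false positives of the lasso by a sparse condition number. Foucart (2023) bounds the support of lasso-type minimizers through a null space property. Feng and Zhang (2019) treat concave penalized solutions connected to the origin under a restricted eigenvalue condition.

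Section 2 states the results and compares their hypotheses with the published ones. Section 3 contains counterexamples, and Section 4 a short discussion. The proofs, which do not depend on Section 3, are in the Appendix.

## 2. METHODOLOGY AND MAIN RESULTS

Write $A=\{j:\beta_j\ne0\}$ and $d=|A|$, and put

$$\Sigma=X^TX/n,\qquad J=L^TL,\qquad H=\Sigma+\lambda_2J,\qquad z(b)=X^TY/n-Hb.$$

Subscripts select coordinates, columns of $X$, or submatrices, with $H_A=H_{AA}$. The vector $z(b)$ is the negative gradient of the quadratic part of $M$. All three proofs rest on the identity

$$H(b-b')=z(b')-z(b).\tag{2}$$

### 2.1 The Spline-Lasso

Let $r=2\lambda_1\sqrt d+2\lambda_2\|J\beta\|_2$. Let $B$ be any set that contains $A$ and the support of $J\beta$. For instance, the indices within distance two of $A$ form such a set, with $|B|\le5d$. The restricted eigenvalue assumption of Guo et al. is the following.

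**Assumption 1.** There is $\phi>0$ such that $\Delta^TH\Delta\ge\phi\|\Delta_B\|_2^2$ whenever $\|\Delta_{B^c}\|_1\le(2r/\lambda_1)\|\Delta_B\|_2$.

**Theorem 1.** Let Assumption 1 hold, let $\varepsilon\sim N(0,\sigma^2I)$, and take $\lambda_1=4\sqrt2\,\sigma\sqrt{\log(p/\eta)/n}$ with $\eta\in(0,1)$. With probability greater than $1-\eta$, the error $h=\hat\beta^{\rm spline}-\beta$ of every minimizer in (1) satisfies

$$\frac1n\|Xh\|_2^2+\lambda_2\|Lh\|_2^2+\frac{\lambda_1}2\|h\|_1\le\frac{r^2}{4\phi}.\tag{3}$$

In particular,

$$\frac1n\|Xh\|_2^2\le\frac{r^2}{4\phi},\qquad \|h\|_1\le\frac{r^2}{2\phi\lambda_1},\qquad \|Lh\|_2\le\frac r{2\sqrt{\lambda_2\phi}}\quad(\lambda_2>0).$$

These are the three bounds of Guo et al., divided by $4$, $4$, and $2$, respectively. The tuning parameter, the cone, and the probability are unchanged, and no bound on $|B|$ is needed.

### 2.2 The Spline-MCP

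A vector $b$ is *critical at level* $\lambda>0$ if

$$z_j(b)={\rm sgn}(b_j)(\lambda-|b_j|/\gamma)_+\ \text{ when } b_j\ne0,\qquad |z_j(b)|\le\lambda\ \text{ when } b_j=0.\tag{4}$$

Taking one-sided derivatives shows that every local minimizer of $M(\cdot\,;\lambda)$ is critical.

Under the conditions below, $H_A$ is invertible. The oracle estimator $\hat\beta^o$ and its noiseless version $\beta^*$ vanish off $A$ and satisfy

$$\hat\beta^o_A=H_A^{-1}X_A^TY/n,\qquad \beta_A^*=H_A^{-1}\Sigma_A\beta_A=\beta_A-\lambda_2H_A^{-1}J_A\beta_A.$$

Put $g=z(\hat\beta^o)$, so that $g_A=0$. The bias is measured by

$$C_1=\|H_A^{-1}J_A\beta_A\|_\infty,\qquad C_2=\max_{j\notin A}\big|(H_{jA}H_A^{-1}J_A-J_{jA})\beta_A\big|.$$

**Condition A.** There are $\sigma>0$ and $\epsilon\in(0,1/3)$ such that $P(u^T\varepsilon>\sigma t)\le e^{-t^2/2}$ for all unit vectors $u$ and all $0<t\le\sqrt{2\log(p/\epsilon)}$.

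For $j\in A$, let $v_j=(H_A^{-1}\Sigma_AH_A^{-1})_{jj}$. For $j\notin A$, let $u_j=X_j-X_AH_A^{-1}H_{Aj}$, and let $\tau>0$ be an upper bound for the norms $\|u_j\|_2$. Define

$$\lambda_0=\lambda_2C_2+\frac{\sigma\tau}n\sqrt{2\log\frac{p-d}\epsilon},\qquad \delta_j=\sigma\sqrt{\frac{2v_j}n\log\frac d\epsilon}.$$

Conditions indexed by an empty set are void, and $\lambda_0=0$ if $d=p$.

**Case I: The Convex Criterion**

**Condition B.**

1. The smallest eigenvalue of $H$ exceeds $1/\gamma$.
2. $\lambda_1\ge\lambda_0$.
3. $|\beta_j^*|\ge\gamma\lambda_1+\delta_j$ for all $j\in A$.

**Theorem 2.** Under Conditions A and B, with probability at least $1-3\epsilon$, the minimizer $\hat\beta$ of $M(\cdot\,;\lambda_1)$ equals $\hat\beta^o$ and has support $A$. If B(3) holds with $|\beta_j|-\lambda_2C_1$ in place of $|\beta_j^*|$, the same conclusion holds together with ${\rm sgn}(\hat\beta)={\rm sgn}(\beta)$.

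**Case II: The Nonconvex Criterion**

Now $H$ may be singular. Call $\hat\beta$ a *path solution* if there is a continuous curve $(\lambda(t),b(t))$, $0\le t\le1$, such that $b(t)$ is critical at level $\lambda(t)\ge\lambda_1$ and

$$b(0)=0,\qquad (\lambda(1),b(1))=(\lambda_1,\hat\beta).$$

The output of the PLUS algorithm, which Guo et al. use, is a path solution by definition (Zhang 2010, eqs. (2.7) and (2.8)).

**Condition C.**

1. For an integer $d^*$ and constants $c^*\ge c_*>1/\gamma$, the eigenvalues of $H_S$ lie in $[c_*,c^*]$ whenever $S\supseteq A$ and $|S|\le d^*$. With $\kappa=c^*/c_*$, we have $d^*>(\kappa-1+1/\kappa)d$.
2. $\lambda_1\ge\lambda_0$.
3. $|\beta_j^*|\ge\gamma\max(\lambda_1,2\lambda_0)+\delta_j$ for all $j\in A$.

**Theorem 3.** Under Conditions A and C, with probability at least $1-3\epsilon$, every path solution $\hat\beta$ equals $\hat\beta^o$ and has support $A$. If C(3) holds with $|\beta_j|-\lambda_2C_1$ in place of $|\beta_j^*|$, the same conclusion holds together with ${\rm sgn}(\hat\beta)={\rm sgn}(\beta)$.

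### 2.3 Comparison With the Published Hypotheses

Conditions C(1) and C(3) are weaker than those of Guo et al., which come from Huang et al. (2011). Those require $\gamma\ge c_*^{-1}\sqrt{4+1/\kappa}$, $d^*\ge(\kappa+1/2)d$, and the margin $2\sqrt{c^*}\gamma\lambda_1$ in C(3). This margin is at least ours, since $c^*\ge1$ for standardized columns.

In the following respects, the printed statements cannot be taken verbatim.

1. *Standardization and the set $B$.* Theorem 1 of Guo et al. leaves two conventions tacit. Their Lemma A.1 needs normalized columns. Their Lemma A.2 needs $B$ to cover the support of $J\beta$, as in Hebiri and van de Geer (2011, sec. 3.1), where $B$ is built from $A$ and its neighbors. An arbitrary superset of $A$ does not suffice (Example 1).

2. *The estimator in Case II.* It is the path solution, as Huang et al. (2011, eq. (4.8)) state explicitly. The conclusion fails for the global minimizer (Example 2).

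3. *The noise scale.* The published penalty condition has $\max_j\|X_j\|_2=\sqrt n$ in place of $\tau$, which is too small (Example 3). It becomes valid if the columns are those of the augmented design, that is, if $\tau^2=n\max_jH_{jj}\le n(1+6\lambda_2)$. Indeed, $u_j=Xe$, where $e$ minimizes $e^THe$ among vectors that agree off $A$ with the $j$th coordinate vector. Hence $\|u_j\|_2^2/n\le e^THe\le H_{jj}$.

4. *The factor in C(2).* The published version multiplies $\lambda_1$ by $\max\{1,\sqrt{c_*(2\kappa-1)/(2\kappa+1)}\}$. This factor has to be dropped (Example 4).

5. *The signal strength.* The printed conditions omit, in places, the factor $\sigma$ in $\delta_j$ or the term $\gamma\lambda_1$ in B(3). The first is forced by scaling. The second appears in the event $\Omega_2$ of the published proof. Without it one could let $\lambda_1\to\infty$ and obtain $\hat\beta=0$.

## 3. COUNTEREXAMPLES

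Take $p=4$, $\varepsilon\sim N(0,\sigma^2I)$, $\gamma=3$, and $\beta=(t,0,0,0)^T$ with $t\ge0$. Let $X_1$ be orthogonal to the other columns. Then $J\beta=t(1,-2,1,0)^T$, and for $t>0$,

$$\hat\beta_1^o=\frac{t+X_1^T\varepsilon/n}{1+\lambda_2},\qquad g_2=\frac{X_2^T\varepsilon}n+2\lambda_2\hat\beta_1^o,\qquad C_2=\frac{2t}{1+\lambda_2}.$$

If $\lambda_2\le1/12$, both versions of C(1) hold with $c_*=1$, $c^*=3/2$, and $d^*=2$. By (4), the event $\hat\beta=\hat\beta^o$ requires $|g_2|\le\lambda_1$.

**Example 1.** Let $X_2=X_3=-X_4$ and $\lambda_2=\lambda_1/t$. The inequality in Assumption 1 holds with $B=A$ and $\phi=1$, and $r$ does not depend on $t$. The vector $\xi=(0,1,-1,0)^T$ satisfies $X\xi=0$ and $J\xi=(-3,9,-9,3)^T$. Optimality in (1) gives $\|z(\hat\beta^{\rm spline})\|_\infty\le\lambda_1/2$, so

$$|\xi^TJ\hat\beta^{\rm spline}|=|\xi^Tz(\hat\beta^{\rm spline})|/\lambda_2\le t.$$

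Since $\xi^TJ\beta=-3t$, we get $\|\hat\beta^{\rm spline}-\beta\|_1\ge2t/9$. This is unbounded in $t$.

**Example 2.** Keep this design, for which $H$ annihilates $(0,1,2,3)^T$ and is thus singular. Take $\lambda_2=1/t$ and $\lambda_1=2+2\sigma\sqrt{\log(4/\epsilon)/n}$. Both versions of Condition C hold for large $t$. Adding $\hat\beta_1^o\xi/6$ to $\hat\beta^o$ preserves the fit, halves $\|Lb\|_2^2$, and raises the concave penalty by at most $\gamma\lambda_1^2$. The change in $M$ is therefore at most $\gamma\lambda_1^2-(\hat\beta_1^o)^2/(4t)$. As $t\to\infty$, the probability that $\hat\beta^o$ is a global minimizer tends to zero.

**Example 3.** Let $\Sigma=I$, $\lambda_2=1/100$, and $\lambda_1=\lambda_2C_2+\sigma\sqrt{2\log(4/\epsilon)/n}$. For each $\epsilon$ and large $t$, Conditions B and C hold with $\sqrt n$ in place of $\tau$, and so do the published conditions. However, $g_2$ is normal with mean $\lambda_2C_2$ and variance $\omega\sigma^2/n$, where $\omega=1+(2/101)^2>1$. Thus $P(g_2>\lambda_1)=\epsilon^{1/\omega+o(1)}$ as $\epsilon\to0$, which exceeds $3\epsilon$ for small $\epsilon$.

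**Example 4.** Let $\Sigma=I$, $t=0$, $d^*=1$, $c_*=1+\lambda_2$, and $c^*=1+5\lambda_2$. As $\lambda_2\to\infty$, the published factor in C(2) permits $\lambda_1\to0$. Since $g_2=X_2^T\varepsilon/n$ does not change, $P(|g_2|\le\lambda_1)\to0$.

## 4. DISCUSSION

The proofs use only that $J=L^TL$ for some matrix $L$. They therefore also cover the estimators of Hebiri and van de Geer (2011) and Huang et al. (2011).

The count allows a trade between signal strength and sparsity. If $\|g\|_\infty\le\theta\lambda$ with $0<\theta<1$, each false positive in Lemma A.3 contributes at least $(1-\theta)^2\lambda^2$. Theorem 3 then holds with $\lambda_0/\theta$ in place of $2\lambda_0$, provided that

$$\frac{d^*}d>1+\frac{(\kappa-1)^2}{4\kappa(1-\theta)^2}.$$

As $\theta\to0$, this becomes $(\kappa-1)/(\kappa+1)<\sqrt{1-d/d^*}$. That is the restricted isometry threshold which Cai and Zhang (2014) showed to be sharp for $\ell_1$ recovery when $d^*/d\ge4/3$. See R. Y. Zhang (2026) for sharp thresholds for the lasso. We do not claim sharpness for the spline-MCP.

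## APPENDIX

### Proof of Theorem 1

A standard normal variable satisfies $P(|Z|>t)<e^{-t^2/2}$ for $t>0$. By the union bound, $\|X^T\varepsilon/n\|_\infty\le\lambda_1/4$ with probability greater than $1-\eta$. We work on this event.

Optimality in (1) means $2z(\hat\beta^{\rm spline})=\lambda_1s$, where $|s_j|\le1$ and $s_j\hat\beta_j^{\rm spline}=|\hat\beta_j^{\rm spline}|$. In particular, $s_jh_j=|h_j|$ for $j\notin A$. By (2),

$$2Hh=2X^T\varepsilon/n-2\lambda_2J\beta-\lambda_1s.$$

Multiplying the $j$th coordinate by $h_j$ gives

$$2h_j(Hh)_j+\frac{\lambda_1}2|h_j|\le a_j|h_j|,\qquad a_j=2\lambda_1\mathbf 1\{j\in A\}+2\lambda_2|(J\beta)_j|.$$

The vector $a$ vanishes off $B$ and has $\|a\|_2\le r$. Summing over $j$,

$$2h^THh+\frac{\lambda_1}2\|h\|_1\ \le\ r\|h_B\|_2\ \le\ \phi\|h_B\|_2^2+\frac{r^2}{4\phi}.$$

The first inequality places $h$ in the cone of Assumption 1, so $\phi\|h_B\|_2^2\le h^THh$. Subtracting $h^THh=\|Xh\|_2^2/n+\lambda_2\|Lh\|_2^2$ gives (3). $\square$

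### Proof of Theorem 2

We need a union bound and a uniqueness statement. Both are used again for Theorem 3.

**Lemma A.1.** Let Condition A hold, and let $\bar\lambda>0$ satisfy $|\beta_j^*|\ge\gamma\bar\lambda+\delta_j$ for all $j\in A$. With probability at least $1-3\epsilon$,

$$|g_j|<\lambda_0\quad(j\notin A),\qquad {\rm sgn}(\beta_j^*)\hat\beta_j^o\ge\gamma\bar\lambda\quad(j\in A).\tag{A.1}$$

On this event, $\hat\beta^o$ has support $A$, has the signs of $\beta^*$, and is critical at every positive level in $[\lambda_0,\bar\lambda]$.

*Proof.* Substituting $Y=X_A\beta_A+\varepsilon$ gives, for $j\notin A$,

$$g_j=\lambda_2(H_{jA}H_A^{-1}J_A-J_{jA})\beta_A+u_j^T\varepsilon/n.$$

Taking limits from the left in $t$ shows that Condition A also bounds $P(u^T\varepsilon\ge\sigma t)$. Hence $P(|g_j|\ge\lambda_0)\le2\epsilon/(p-d)$.

Next, $\hat\beta_A^o-\beta_A^*=H_A^{-1}X_A^T\varepsilon/n$. Its $j$th coordinate is a linear form in $\varepsilon$ of norm $\sqrt{v_j/n}$. So each inequality on $A$ in (A.1) fails with probability at most $\epsilon/d$. The union bound gives (A.1), and the last assertion follows from (4) and $g_A=0$. $\square$

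Put $w(b)=z(b)+b/\gamma$. Then (4) becomes

$$w_j(b)={\rm sgn}(b_j)\max(\lambda,|b_j|/\gamma)\ \text{ when } b_j\ne0,\qquad |w_j(b)|\le\lambda\ \text{ when } b_j=0.\tag{A.2}$$

**Lemma A.2.** Let $b$ and $b'$ be critical at the same level and vanish off $S$. If all eigenvalues of $H_S$ exceed $1/\gamma$, then $b=b'$.

*Proof.* By (A.2), $b_j>b_j'$ implies $w_j(b)\ge w_j(b')$. With $h=b-b'$, identity (2) gives

$$0\le\sum_jh_j\{w_j(b)-w_j(b')\}=\|h\|_2^2/\gamma-h^THh.$$

This forces $h=0$. $\square$

To prove the theorem, apply Lemma A.1 with $\bar\lambda=\lambda_1$. A minimizer $\hat\beta$ exists because $H$ is positive definite. On (A.1), both $\hat\beta$ and $\hat\beta^o$ are critical at level $\lambda_1$, so they coincide by Lemma A.2 with $S=\{1,\dots,p\}$.

For the statement on signs, note that $\|\beta^*-\beta\|_\infty=\lambda_2C_1$. The modified condition therefore implies both B(3) and ${\rm sgn}(\beta^*)={\rm sgn}(\beta)$. $\square$

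### Proof of Theorem 3

For $b$ critical at level $\lambda$, define

$$N(b)=A\cup\{j:b_j\ne0\},\qquad E(\lambda,b)=A\cup\{j:|w_j(b)|\ge\lambda\}.$$

By (A.2), $N(b)\subseteq E(\lambda,b)$. The next lemma is the count of false positives.

**Lemma A.3.** Let $b$ be critical at a level $\lambda\ge2\|g\|_\infty$, and let $N(b)\subseteq S\subseteq E(\lambda,b)$. If the eigenvalues of $H_S$ lie in $[c_*,c^*]$ with $c_*\ge1/\gamma$, then $|S|\le(\kappa-1+1/\kappa)d$.

*Proof.* Let $h=b-\hat\beta^o$, which vanishes off $S$. By (2), $y:=Hh=g-z(b)$. The matrix $(c_*I-H_S)(c^*I-H_S)$ is negative semidefinite, so

$$\sum_{j\in S}(c_*h_j-y_j)(c^*h_j-y_j)\le0.\tag{A.3}$$

If $j\in A$, then $|y_j|=|z_j(b)|\le\lambda$. Minimizing the $j$th term over $h_j$ shows that it is at least

$$-\frac{(c^*-c_*)^2}{4c_*c^*}\,y_j^2\ \ge\ -(\kappa-2+1/\kappa)\frac{\lambda^2}4.$$

If $j\in S\setminus A$, then $h_j=b_j$, and for $c\in\{c_*,c^*\}$,

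$$ch_j-y_j=w_j(b)+(c-1/\gamma)b_j-g_j.$$

Here $|w_j(b)|\ge\lambda$, the middle term is zero or has the sign of $w_j(b)$, and $|g_j|\le\lambda/2$. Both factors thus have the sign of $w_j(b)$ and modulus at least $\lambda/2$. So the $j$th term is at least $\lambda^2/4$.

Now (A.3) gives $|S|-d\le(\kappa-2+1/\kappa)d$. $\square$

Apply Lemma A.1 with $\bar\lambda=\max(\lambda_1,2\lambda_0)$ and work on the event (A.1). We claim that, for $b$ critical at a level $\lambda\ge\lambda_1$,

$$|N(b)|\le d^*\quad\Longrightarrow\quad|E(\lambda,b)|\le d^*.\tag{A.4}$$

Note that $d<d^*$, because $\kappa+1/\kappa\ge2$. There are two cases.

* If $\lambda\le\bar\lambda$, then $\hat\beta^o$ is also critical at level $\lambda$. Lemma A.2 with $S=N(b)$ gives $b=\hat\beta^o$. Off $A$ we then have $|w_j(b)|=|g_j|<\lambda$, so $E(\lambda,b)=A$.
* If $\lambda>\bar\lambda$, then $\lambda\ge2\|g\|_\infty$. Were $|E(\lambda,b)|>d^*$, some set $S$ between $N(b)$ and $E(\lambda,b)$ would have exactly $d^*$ elements. This contradicts Lemma A.3 and C(1).

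Now let $(\lambda(t),b(t))$ be the curve of a path solution, and put $T=\{t\in[0,1]:|N(b(t))|\le d^*\}$. The set $T$ contains $0$. It is closed, because a nonzero coordinate stays nonzero nearby. It is also open in $[0,1]$. Indeed, a strict inequality $|w_j(b(t))|<\lambda(t)$ persists nearby, so for $t'$ near $t\in T$,

$$N(b(t'))\subseteq E(\lambda(t'),b(t'))\subseteq E(\lambda(t),b(t)),$$

and the last set has at most $d^*$ elements by (A.4).

Hence $T=[0,1]$. At $t=1$ the level is $\lambda_1\le\bar\lambda$, and the first case gives $\hat\beta=\hat\beta^o$. The statements on support and signs follow as in Theorem 2. $\square$
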